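# Learning the Gaps in an Ordered Kernel: A Threshold at Three Variables for Balanced, Associated Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered kernel of Racine, Li and Yan (2017) smooths a probability mass function using the numerical gaps between categories. For ordinal data these gaps are a matter of choice. We determine how well they can be chosen from the sample when the number of categories is unrestricted. Let $R^*$ be the smallest $L_1$ risk attainable with nonrandom order-preserving scores. For tables whose margins are within a constant factor of uniform, we construct data-driven scores with risk $O((R^*+n^{-1/2})^{2/3})$. Suppose also that the table is bounded by a multiple of the product of its margins, and that $q$ variables are finely divided and associated with the others, in a sense made precise below. For large $n$ the same procedure then has risk $O((R^*)^{5/6})$ if $q=2$, and $O(R^*)$ if $q\ge3$. No estimator can improve the exponents $2/3$ and $5/6$. For arbitrary margins the upper bounds hold up to a logarithmic factor. No smoothness is assumed. The procedure uses exhaustive search, and we do not claim that it is computationally efficient.

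## 1 Introduction

Racine, Li and Yan (2017), henceforth RLY, estimate an ordered probability mass function by spreading each observation over the support, with weights that decay geometrically in distance and are normalized to sum to one. Their construction accepts any pattern of gaps. An ordinal variable, however, comes with no distances, and even a count could be recorded on a logarithmic scale. Each assignment of scores to the categories gives a different estimator, and the choice can change the rate of convergence (Section 6). One would therefore like the sample to choose every gap.

We show that whether this can be done depends on how many variables are associated with one another. With one or two variables, the best scores can outperform every feasible estimator by a power of $n$. With three or more, under the balance, fineness and association conditions of Section 5, data-driven scores come within a constant factor of the best ones. The constant does not depend on the numbers of categories, which may far exceed $n$.

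The following heuristic shows where the threshold comes from. Suppose each of $q$ associated variables spans $k$ bandwidths. The risk is then at least of order $k^{-2}+(k^q/n)^{1/2}$, because no choice of scores stops smoothing from weakening the association. Learning a monotone score function over $k$ bandwidths costs $(k/n)^{1/3}$. Now
$$(k/n)^{1/3}=(k^{-2})^{1/3}\{(k^3/n)^{1/2}\}^{2/3},$$
so this cost is absorbed once $q\ge3$. The proofs make this work for arbitrarily irregular scores and without logarithmic losses, which matters because $q=3$ leaves no slack.

## 2 Background

The choice of scores is an old question in the analysis of ordered tables. Goodman (1979) estimates them within association models, and Graubard and Korn (1987) show how they affect tests. Work on smoothing sparse tables generally takes them as given (Burman 1987, Hall and Titterington 1987, Dong and Simonoff 1994). RLY also fix the support, and select one parameter per variable by cross-validation. Their theory concerns a fixed table, for which the smoothed estimator is typically equivalent to the sample proportions to first order.

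The closest results come from density estimation. Devroye and Lugosi (1997) select a bandwidth whose $L_1$ risk is within a constant factor of the best, up to a term of order $(\log n/n)^{1/2}$. Devroye and Lugosi (2001) extend this to other families of limited complexity, including parametric transformations of the data. Goldenshluger and Lepski (2011) treat vectors of bandwidths, and Dalelane (2005) treats kernels with monotone Fourier transform under squared error. Counting parameters in this way handles our problem when there are few categories, but gives nothing when there are more gaps than observations.

In the negative direction, Devroye and Lugosi (2000) prove that a location-dependent bandwidth on the line cannot be tuned to within a constant factor. Our univariate lower bound is of this kind. Rescoring differs from the transformation estimators of Wand et al. (1991) and Ruppert and Cline (1994), since it involves no Jacobian. The observation that an unknown labelling of each axis can be cheap relative to a whole array appears, for latent permutations, in Gao et al. (2015) and Pananjady and Samworth (2022). We know of no earlier risk bound relative to the best scores.

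## 3 Estimation of $p(x)$ with Arbitrary Scores

### 3.1 The Estimator and Its Ideal Risk

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with probability function $p$ on $\mathcal D=\prod_{j=1}^r\mathcal D_j$, where $\mathcal D_j=\{1,\dots,c_j\}$. Write $p_j$ for the $j$th margin, $F_j$ for its distribution function, and $\pi=\prod_jp_j$. The margins are *$b$-balanced* if $1/b\le c_jp_j(z)\le b$ for all $j$ and $z$. Put
$$w=\lceil\log(n|\mathcal D|)\rceil .$$
The letter $C$ denotes a constant that may change from line to line and never depends on $n$ or the $c_j$.

A *scoring* of one variable is a nondecreasing real function $s$ on its categories. Its kernel is
$$l_s(z,x)=\frac{e^{-|s(z)-s(x)|}}{\Lambda_z},\qquad \Lambda_z=\sum_xe^{-|s(z)-s(x)|}.$$
The RLY kernel with support $a_1<\dots<a_c$ and parameter $\lambda$ corresponds to $s(z)=a_z\log(1/\lambda)$. Ties are limits of small gaps.

For $s=(s_1,\dots,s_r)$, let $L_s(z,x)=\prod_jl_{s_j}(z_j,x_j)$ and define
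$$\hat p_s(x)=\frac1n\sum_{i=1}^nL_s(X_i,x),\qquad R_n(s,p)=E\|\hat p_s-p\|_1,\qquad R_n^*(p)=\inf_sR_n(s,p).$$
The infimum is over nonrandom scorings, which may depend on $p$ and $n$. We call $R_n^*(p)$ the *ideal risk*. The mean of $\hat p_s$ is written $pL_s$.

### 3.2 Properties of $l_s$ and $\hat p_s$

1. If $\nu(z)\propto\Lambda_z$, then $\nu(z)l_s(z,x)$ is symmetric in $(z,x)$. Hence $\nu$ is estimated without bias.

2. Suppose $n_i$ categories satisfy $\lfloor s(z)\rfloor=i$. Each of them has $\Lambda_z\ge n_i/e$, so
$$\sum_{z:\lfloor s(z)\rfloor=i}l_s(z,x)\le e^{2-|i-\lfloor s(x)\rfloor|}.$$
In particular, the column sums of $l_s$ are bounded by an absolute constant.

3. For a probability function $\mu$, let $d_\mu(s,s')=\sum_z\mu(z)\|l_s(z,\cdot)-l_{s'}(z,\cdot)\|_1$. Changing one factor of the product kernel at a time gives $E\|\hat p_s-\hat p_{s'}\|_1\le\sum_jd_{p_j}(s_j,s_j')$.

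4. By the Jensen and Cauchy–Schwarz inequalities,
$$\|pL_s-p\|_1\le R_n(s,p)\le\|pL_s-p\|_1+\{|\mathcal D|\max L_s/n\}^{1/2}.$$

5. If $n/2\le n'\le n$, then $R_{n'}(s,p)\le3R_n(s,p)$. Indeed, conditioning on the first $n'$ observations gives $nR_n\ge n'R_{n'}-(n-n')\|pL_s-p\|_1$.

Property 1 explains why scores are both useful and hard to learn: through the normalization, they can store fine detail about the margins of $p$.

## 4 Data-driven Score Selection

### 4.1 A List of Candidate Scores

Let $\varphi_m(y)=\min\{y,(y/m)^{1/2}\}$. For a scoring $s$ of one variable, a probability function $\mu$ and a width $v>0$, define
$$\Phi_m(s,\mu,v)=\sum_{i\in\mathbb Z}\varphi_m\big(\mu\{z:\lfloor s(z)/v\rfloor=i\}\big).$$
This measures the sampling noise of a histogram of $m$ observations whose bins have width $v$ on the score scale.

**Proposition 4.1.** *For each $j$ there is a finite set $\mathcal S_j$ of scorings of $\mathcal D_j$, with weights $\Delta_j$ satisfying $\sum_{s'\in\mathcal S_j}e^{-\Delta_j(s')}\le1$, which depends only on $n$ and $\mathcal D$ and has the following property. Suppose that either (a) $\mu$ is arbitrary and $v=w$, or (b) $\mu$ is uniform and $v=1$. For every scoring $s$ and every $0<m\le n$, some $s'\in\mathcal S_j$ satisfies*
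$$d_\mu(s,s')+\{\Delta_j(s')/n\}^{1/2}\le C\{\Phi+v(m\Phi/n)^{1/2}\},\qquad\Phi=\Phi_m(s,\mu,v),$$
*where $C$ is absolute.*

### 4.2 The Minimum Distance Method

We select from these lists by the method of Yatracos (1985) and Devroye and Lugosi (1997), with a complexity penalty in the spirit of Biau and Devroye (2005).

For $s\in\mathcal S=\prod_j\mathcal S_j$, let $f_s$ be the kernel estimator computed from the first $\lceil n/2\rceil$ observations. Let $P'$ be the empirical distribution of the other $n_2=\lfloor n/2\rfloor$, and put $\operatorname{pen}(s)=\{\sum_j\Delta_j(s_j)/n_2\}^{1/2}$. For each pair $s,s'$, fix a set $A_{ss'}=A_{s's}$ that maximizes $|f_s(A)-f_{s'}(A)|$. Let $\hat s$ minimize
$$J(s)=\max_{s'\in\mathcal S}\big\{|f_s(A_{ss'})-P'(A_{ss'})|-\operatorname{pen}(s')\big\}+\operatorname{pen}(s),$$
and set $\hat p=f_{\hat s}$. This is an RLY estimator with estimated gaps, and it is a proper probability function. The same $\hat p$ is used in all our upper bounds.

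**Theorem 4.1.** *For every $r$, $\mathcal D$, $p$ and $n\ge2$,*
$$E\|\hat p-p\|_1\le\inf_s\Big[9R_n(s,p)+Cw^{2/3}\sum_{j=1}^r\{R_n(s_j,p_j)+n^{-1/2}\}^{2/3}\Big],$$
*where $C$ is absolute. If the margins are $b$-balanced, $Cw^{2/3}$ can be replaced by a constant depending only on $b$.*

All proofs are collected in the appendix.

**Remark.** A marginal risk never exceeds the joint risk. For balanced margins the theorem therefore gives $E\|\hat p-p\|_1\le Cr\{R_n^*(p)+n^{-1/2}\}^{2/3}$.

## 5 The Multivariate Case

The cost in Theorem 4.1 involves only the margins. The next condition forces the joint table to be much harder to estimate than its margins.

**Assumption 5.1.** *We have $p\le b\pi$, and there is a set $Q$ of $q\ge2$ variables such that, for each $j\in Q$:*

*(i) $\max_zp_j(z)\le n^{-1/(q+4)}$;*

*(ii) for all categories $z,z'$ of positive probability,*
$$\|p_{-j}(\cdot\mid z)-p_{-j}(\cdot\mid z')\|_1\ge a|F_j(z)-F_j(z')|,$$
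*where $a>0$ and $p_{-j}(\cdot\mid z)$ is the law of the other variables given that variable $j$ equals $z$.*

Part (i) asks that the variable be finely divided. Part (ii) asks that categories far apart in rank carry different information about the other variables. Neither refers to scores, and the estimator does not need to know $a$, $b$ or $Q$.

**Theorem 5.1.** *There are constants $C$ and $n_0$, depending only on $a$, $b$ and $r$, such that the following holds under Assumption 5.1 for $n\ge n_0$. The ideal risk $R^*=R_n^*(p)$ is at least $n^{-2/(q+4)}/C$, and*
$$E\|\hat p-p\|_1\le C\{R^*+w^{2/3}(R^*)^{(q+3)/6}\}.$$
*If the margins are also $b$-balanced, then*
$$E\|\hat p-p\|_1\le\begin{cases}C(R^*)^{5/6},&q=2,\\ CR^*,&q\ge3.\end{cases}$$

For $q\ge4$, the first bound gives a constant factor without balance, provided that $R^*\le w^{-4}$. With fewer than three variables, a loss is unavoidable.

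**Theorem 5.2.** *There are absolute constants $a,b,C>0$ with the following property. Let $r\in\{1,2\}$ and $Cn^{-1/(r+1)}\le\rho\le1/4$. There is an $r$-dimensional $\mathcal D$ and a family $\mathcal P$ of probability functions on it such that:*

*(i) each $p\in\mathcal P$ has $b$-balanced margins and $R_n^*(p)\le\rho$;*

*(ii) if $r=2$, each $p\in\mathcal P$ satisfies Assumption 5.1 with $q=2$;*

*(iii) every estimator $\tilde p$, of any form, satisfies $\max_{p\in\mathcal P}E\|\tilde p-p\|_1\ge\rho^{(r+3)/6}/C$.*

**Remark.** Taking the smallest permitted $\rho$ shows that the ratio of attainable to ideal risk can be of order $n^{1/6}$ with one variable, and $n^{1/18}$ with two. The examples are unaffected by appending independent uniform variables, whose scores can all be tied. A large $r$ alone therefore does not help.

## 6 Illustration

The benchmark $R_n^*$ is stronger than bandwidth selection even for very regular tables.

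**Proposition 6.1.** *Let $r\ge3$, let $f$ be positive and twice continuously differentiable on $[0,1]^r$, and let $p(x)\propto f((x-\frac12)/c)$ on $\{1,\dots,c\}^r$, where $c=c_n\ge n$. Suppose that Assumption 5.1(ii) holds for every variable with a fixed $a$. Then, as $n\to\infty$:*

*(a) $E\|\hat p-p\|_1=O(n^{-2/(r+4)})$;*

*(b) with consecutive integer scores, the RLY estimator has risk at least of order $n^{-1/(r+2)}$ for every nonrandom choice of $\lambda_1,\dots,\lambda_r$.*

One example is $f(u)=1+r^{-1}(u_1-\frac12)\sum_{j\ge2}(u_j-\frac12)$.

The slow rate in (b) comes from the variation of $\Lambda_z$ near the ends of the support. Tying a suitable number of extreme categories makes $\Lambda_z$ exactly constant and removes this effect. The resulting multiplicities are proportional to the weights that Leinster (2013) uses to compute the magnitude of a finite subset of the line.

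## 7 Summary

We have determined the cost of choosing all the gaps of the RLY kernel from the data. For balanced tables satisfying Assumption 5.1, the ideal risk is attainable up to a constant with three or more associated variables, and only to the power $5/6$ with two. For a single balanced variable the power is $2/3$, once the ideal risk is at least of order $n^{-1/2}$. We have not determined the best logarithmic factor for unbalanced margins, or whether a fast algorithm can attain these bounds.

## 8 Appendix: Proofs of the Main Results

### 8.1 Proof of Proposition 4.1

We attach a finite *record* to each scoring, and place in $\mathcal S_j$ one scoring for each record that occurs. The records use staircase approximations, as in classical entropy bounds for monotone functions (Birman and Solomjak 1967). We use the elementary inequality
$$\Big\|\frac{\alpha}{\|\alpha\|_1}-\frac{\alpha'}{\|\alpha'\|_1}\Big\|_1\le\frac{2\|\alpha-\alpha'\|_1}{\|\alpha\|_1},\tag{1}$$
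valid for nonnegative $\alpha\ne0$ and $\alpha'$, with $0/0=0$.

If $m<1$, then $\Phi=1$, and it suffices to include one scoring of constant weight. If $m\ge1$, we may replace $m$ by $\lceil m\rceil$, since $\Phi_m$ is nonincreasing in $m$. Subadditivity of $\varphi_m$ gives $\Phi\ge m^{-1/2}$, so $m\Phi\ge1$. Write $c=c_j$.

*Case (a).* Let $I_i=\{z:\lfloor s(z)/w\rfloor=i\}$ and $\mu_i=\mu(I_i)$. Retain the bins with $m\mu_i\ge1$, and for these put $t_i=\lceil(m\mu_i)^{1/2}\rceil$. Then $T=\sum t_i\le2m\Phi$.

For each retained bin, in order, record $t_i$ and the counts
$$\#\{z:s(z)<(i-1)w+k/t_i\},\qquad k=0,\dots,3wt_i.$$
The index $i$ is not recorded. For a given $T$ there are at most $2^T(c+1)^{4wT}\le e^{Cw^2T}$ records. We give their representatives the weight $C'w^2(T+1)$, with $C'$ large enough that their total contribution to $\sum e^{-\Delta_j}$ is at most $1/3$.

Suppose $s'$ has the same record as $s$, and let $z$ lie in a retained bin $I_i$. For $x\in I_{i-1}\cup I_i\cup I_{i+1}$, the distances from $z$ to $x$ under $s$ and $s'$ differ by at most $2/t_i$. Under either scoring, all other $x$ together contribute at most $ce^{-w}\le1/n$ to $\Lambda_z\ge1$. By (1), the two rows differ by at most $C/t_i+C/n$. Hence
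$$d_\mu(s,s')\le C\sum_{m\mu_i\ge1}\frac{\mu_i}{t_i}+2\sum_{m\mu_i<1}\mu_i+\frac Cn\le C\Phi,$$
while $\Delta_j(s')\le Cw^2m\Phi$.

*Case (b).* Regard $s$ as the step function $u\mapsto s(\lceil cu\rceil)$ on $(0,1]$. Put
$$K(u,y)=e^{-|s(u)-s(y)|},\qquad\Lambda(u)=\int_0^1K(u,y)\,dy.$$
Then $d_\mu$ is the $L_1$ distance between the functions $K/\Lambda$ on the unit square. Let $\mu_i$ be the length of the bin $\{\lfloor s\rfloor=i\}$.

Divide $(0,1]$ into $m$ equal slots. Call a slot *pure* if it lies within one bin, and *mixed* otherwise. Bin $i$ meets the mixed slots in length at most $\min(\mu_i,2/m)\le2\varphi_m(\mu_i)$, so there are at most $2m\Phi$ mixed slots.

Retain each bin that contains $\ell_i\ge1$ pure slots, and put $t_i=\lceil\ell_i^{1/2}\rceil\le2m\varphi_m(\mu_i)$. Let $T$ be $\sum t_i$ plus the number of mixed slots. Then $T\le4m\Phi$.

The pure slots of a retained bin form an interval. Cut it into $t_i$ equal pieces. On each piece, let $\tilde s$ be the value of $s$ at the right endpoint, rounded down to a multiple of $1/t_i$. On this interval $|s-\tilde s|\le1$, and monotonicity gives
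$$\int|s-\tilde s|\le\frac{2\ell_i}{mt_i}\le\frac{2t_i}m.\tag{2}$$

Let $\mathcal I$ be the union, over retained $i$, of the integer intervals $[i-t_i,i+t_i]$. It has at most $3T$ elements. Split it into maximal runs of consecutive integers. Set $\tilde K(u,y)=e^{-|\tilde s(u)-\tilde s(y)|}$ if $u$ and $y$ lie in pure slots whose bins belong to the same run, and $\tilde K(u,y)=0$ otherwise.

The function $\tilde K$ is determined by the following record.

- The left-to-right sequence of mixed slots and retained bins, with the $t_i$. There are at most $4^T$ possibilities.
- Each $\ell_i$, and each staircase $\tilde s-i$. There are at most $2^{t_i}\cdot4^{t_i}$ possibilities per bin.
- For the elements of $\mathcal I$ in order, whether each is retained and whether it starts a run. There are at most $5^{3T}$ possibilities.

Thus there are at most $e^{CT}$ records for each $T$, and we may assign the weight $C'(T+1)\le Cm\Phi$.

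We now bound $\iint|K-\tilde K|/\Lambda(u)$. Recall that $K/\Lambda$ has row integrals equal to one and, by Property 2, bounded column integrals.

- Pairs with $u$ or $y$ in a mixed slot contribute at most $CT/m$.
- For pure pairs in the same run, $|K-\tilde K|\le e^2K\{|s-\tilde s|(u)+|s-\tilde s|(y)\}$. By (2), these contribute at most $CT/m$.
- If $y$ is in a pure slot of bin $i$ and $u$ belongs to another run, then $|\lfloor s(u)\rfloor-i|>t_i$. By Property 2, such pairs contribute at most $C\sum_i(\ell_i/m)e^{-t_i}\le CT/m$.

By (1), any scoring with this record has a kernel within $CT/m$ of the row-normalized $\tilde K$. Two such scorings are therefore within $CT/m\le C\Phi$ of each other.

In both cases $T\le4n$, so $\mathcal S_j$ is finite. $\square$

### 8.2 Proofs of Theorems 4.1 and 5.1

*Step 1: the selection error.* Let
$$\xi=\max_{s,s'\in\mathcal S}\{|P'(A_{ss'})-p(A_{ss'})|-\operatorname{pen}(s)-\operatorname{pen}(s')\}_+ .$$
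Given the first part of the sample, Hoeffding's inequality and the summability of the weights give $P(\xi>y)\le2e^{-2n_2y^2}$. Hence $E\xi\le Cn^{-1/2}$.

For $s\in\mathcal S$, use of the set $A_{s\hat s}$ shows that $\frac12\|f_{\hat s}-f_s\|_1\le J(\hat s)+J(s)\le2J(s)$. Also $J(s)\le\frac12\|f_s-p\|_1+2\operatorname{pen}(s)+\xi$. Therefore
$$\|\hat p-p\|_1\le3\|f_s-p\|_1+8\operatorname{pen}(s)+4\xi.$$
By Properties 3 and 5, every scoring $s$, listed or not, satisfies
$$E\|\hat p-p\|_1\le9R_n(s,p)+C\sum_j\Gamma_j+Cn^{-1/2},\tag{3}$$
where
$$\Gamma_j=\min_{s'\in\mathcal S_j}\big[d_{p_j}(s_j,s')+\{\Delta_j(s')/n\}^{1/2}\big].$$

*Step 2: bounding $\Gamma_j$.* Take $(\mu,v)=(p_j,w)$ in general. For balanced margins, take $\mu$ uniform and $v=1$, and note that $d_{p_j}\le b\,d_\mu$. We claim that for $0<\theta\le1$,
$$\Phi_{n\theta}(s_j,\mu,v)\le\rho\quad\Longrightarrow\quad\Gamma_j\le C\{\rho+(v^2\theta\rho^2)^{1/3}\}.\tag{4}$$
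Indeed, if $m=n\theta\tau^2$ with $0<\tau\le1$, then $\Phi_m\le\rho/\tau$. Proposition 4.1 gives $\Gamma_j\le C\{\rho/\tau+v(\theta\rho\tau)^{1/2}\}$. The choice $\tau=\min[1,\{\rho/(v^2\theta)\}^{1/3}]$ yields (4).

*Step 3: Theorem 4.1.* Apply Lemma 8.1 to the $j$th margin, with the sets supplied by Lemma 8.2. This gives $\Phi_n(s_j,\mu,v)\le C\{R_n(s_j,p_j)+n^{-1/2}\}$. Since risks are at most $2$, the theorem follows from (3) and (4) with $\theta=1$.

*Step 4: small bias forces local smoothing.* Now impose Assumption 5.1. Fix $s$, and write
$$R=R_n(s,p),\qquad\eta=n^{-1/(q+4)},\qquad h=C_1R^{1/2}+\eta.$$
For $k\in Q$, let $G_k$ be the function in Lemma 8.3. Call $z\in\mathcal D_k$ *good* if $l_{s_k}(z,\cdot)$ gives mass at least $1/2$ to $\{x:|G_k(x)-F_k(z)|\le h\}$. By Lemma 8.3 and Markov's inequality, the other categories have total probability at most $6b^2rR/(ah)^2$. Choose $C_1$ so that this is at most $1/(2br)$.

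For integers $y$, define
$$B_{ky}=\{z\text{ good}:\lfloor F_k(z)/h\rfloor=y\},\qquad B'_{ky}=\{x:|\lfloor G_k(x)/h\rfloor-y|\le1\}.$$
Then $p_k(B_{ky})\le h+\eta\le2h$, and $l_{s_k}(z,B'_{ky})\ge1/2$ for $z\in B_{ky}$. Each category lies in at most three of the sets $B'_{ky}$.

Apply Lemma 8.1 to the boxes $\{x:x_k\in B_{ky_k},\ k\in Q\}$, paired with the corresponding boxes formed from the $B'_{ky_k}$. The former have total probability at least $1/2$, and each has probability at most $b(2h)^q$. Since $\varphi_n(y)/y$ is nonincreasing,
$$\min\{1,(nh^q)^{-1/2}\}\le C(R+n^{-1/2}).\tag{5}$$
If $R\le\eta^2$, then $h\le C\eta$ and the left side is at least $\eta^2/C$. As $n^{-1/2}=o(\eta^2)$, it follows in every case that $R\ge\eta^2/C$ for $n\ge n_0$. This proves the lower bound on $R^*$. It also gives $h\le CR^{1/2}$ and $n^{-1/2}\le CR$.

*Step 5: the other variables subdivide the sample.* Fix any variable $j$, and a set $U\subset Q\setminus\{j\}$ of $q-1$ variables. With $I_i$ and $N_i$ from Lemma 8.2, define
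$$E_{iy}=\{x:x_j\in I_i,\ x_k\in B_{ky_k}\ \forall k\in U\},\qquad A_{iy}=\{x:x_j\in N_i,\ x_k\in B'_{ky_k}\ \forall k\in U\}.$$
Put $\theta=\min\{1,b(2h)^{q-1}\}$. Since $p\le b\pi$,
$$p(E_{iy})\le\theta\,p_j(I_i),\qquad\sum_yp(E_{iy})\ge\tfrac12p_j(I_i).$$
It follows that $\sum_y\varphi_n(p(E_{iy}))\ge\frac12\varphi_{n\theta}(p_j(I_i))$.

Each cell lies in at most $3^r$ of the sets $A_{iy}$, and $L_s(z,A_{iy})\ge1/C$ for $z\in E_{iy}$. Lemmas 8.1 and 8.2 therefore give $\Phi_{n\theta}(s_j,\mu,v)\le CR$. Since $\theta\le CR^{(q-1)/2}$, (4) yields
$$\Gamma_j\le C\{R+v^{2/3}R^{(q+3)/6}\}.$$
Substitute this in (3) and let $R$ decrease to $R^*\le2$. This proves Theorem 5.1. $\square$

### 8.3 Proof of Theorem 5.2

We use two standard facts (Tsybakov 2009, Chapter 2).

- For $N\ge8$, there are at least $2^{N/8}$ binary words of length $N$ with pairwise Hamming distances at least $N/8$.
- Suppose $M$ distributions are pairwise at least $\delta$ apart in $L_1$, and each has Kullback–Leibler divergence at most $\kappa$ from a fixed distribution. By Fano's inequality, every estimator has maximum risk at least $\frac\delta2\{1-(n\kappa+\log2)/\log M\}$.

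The perturbations below have the same scale as those used for monotone densities by Birgé (1987). The new point is to realize them as normalizing constants of the kernel.

*Step 1: many margins with no bias.* Let $k\ge1$, and let $t$ be a sufficiently large multiple of $4$. Give $c=2kt$ categories the scores
$$3i+\frac{u}{2t},\qquad0\le i<k,\quad1\le u\le2t.$$
Call this scoring $s$, and put $H(y)=(2t)^{-1}\sum_xe^{-|y-s(x)|}$. On $[0,3k]$ we have $1/C\le H\le C$ and $|H'|\le H$ almost everywhere. For almost every $y\in[3i,3i+\frac14]$,
$$H'(y)\ge e^{-1/4}-e^{-3/4}-O(1/t)-\frac{e^{-2}}{1-e^{-3}}\ge\frac1{10}.\tag{6}$$
The first three terms come from a Riemann sum over block $i$. The fourth bounds the contribution of earlier blocks, and later blocks contribute positively.

Group the first $t/2$ categories of each block into adjacent pairs, giving $N=kt/4$ pairs. For $\sigma\in\{0,1\}^N$, obtain $s_\sigma$ by tying at their midpoint the two scores of each pair marked $1$. Define $H_\sigma$ from $s_\sigma$ in the same way as $H$.

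Tying a pair that does not straddle $y$ changes $H(y)$ by a second difference, of size at most $Ct^{-3}e^{-d}$, where $d$ is the distance from the pair to $y$. A straddling pair changes it by at most $Ct^{-2}$. Summing gives $\sup|H_\sigma-H|\le Ct^{-2}$.

Let $\nu_\sigma(x)=H_\sigma(s_\sigma(x))/Z_\sigma$, where $Z_\sigma$ is the normalizing sum. By symmetry, $\sum_xH(s_\sigma(x))=\sum_xH_\sigma(s(x))$. Hence $Z_\sigma=Z_0+O(c/t^2)$, with $Z_0\asymp c$, and
$$\nu_\sigma(x)=\{H(s_\sigma(x))+O(t^{-2})\}/Z_0.$$
These margins are balanced, and $\nu_\sigma/\nu_0=1+O(1/t)$. Tying moves a score by $1/(4t)$. By (6), words at Hamming distance at least $N/8$ therefore satisfy
$$\|\nu_\sigma-\nu_{\sigma'}\|_1\ge1/(Ct).\tag{7}$$
By Property 1, the scoring $s_\sigma$ has no bias at $\nu_\sigma$. Its kernel is bounded by $C/t$.

*Step 2: one variable.* Take $p_\sigma=\nu_\sigma$ and $k=\lfloor\varepsilon n\rho^2\rfloor\ge1$, where $\varepsilon$ is a small absolute constant. Property 4 gives $R_n^*(p_\sigma)\le C(k/n)^{1/2}\le\rho$.

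Let $t$ be the least multiple of $4$ that is at least $C_2(n/k)^{1/3}$. The divergence of $p_\sigma$ from $p_0$ is at most the chi-square divergence, hence at most $C/t^2$. Moreover $n/t^2\le4N/C_2^3$. For large $C_2$, Fano's inequality and (7) give a maximum risk of at least $1/(Ct)$, which is of order $\rho^{2/3}$.

*Step 3: an almost invariant increasing function.* Let $\Psi(y)=\int_0^yH(u)^{-2}du$. For all real $y$,
$$H(y)\Psi(y)-\frac1{2t}\sum_xe^{-|y-s(x)|}\Psi(s(x))=\frac{e^{y-s(c)}}{2H(s(c))}-\frac{e^{s(1)-y}}{2H(s(1))}.\tag{8}$$
To see this, note that $(H\Psi)'=H'\Psi+1/H$. Both terms on the left therefore solve $g''=g$ between scores, and both derivatives jump by $-\Psi(s(x))/t$ at $s(x)$. Their difference is thus a linear combination of $e^y$ and $e^{-y}$. The coefficients follow by letting $y\to\pm\infty$, where $H$ is a pure exponential.

Put $\psi(x)=\Psi(s(x))/(Ck)$, with $C$ chosen so that $0\le\psi\le1$. For $z<x$,
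$$\frac{x-z}{Cc}\le\psi(x)-\psi(z)\le\frac{C\{s(x)-s(z)\}}k.\tag{9}$$
Write $l\psi(z)=\sum_xl(z,x)\psi(x)$. Evaluating (8) at $y=s(z)$ and averaging over $z$ gives $\sum_z\nu_0(z)|l_s\psi-\psi|(z)\le C/k^2$. Next, $l_{s_\sigma}/l_s=1+O(1/t)$ and $\sum_xl_s(z,x)|s(x)-s(z)|\le C$. Together with (9), these imply
$$\sum_z\nu_\sigma(z)|l_{s_\sigma}\psi-\psi|(z)\le\frac C{k^2}+\frac C{kt}.\tag{10}$$

*Step 4: two variables.* Put
$$k'=\lceil(\varepsilon\rho)^{-1/2}\rceil,\qquad k=\lfloor\varepsilon n\rho^2/k'\rfloor,$$
and define $t$ from $k$ as in Step 2. The restrictions $Cn^{-1/3}\le\rho\le1/4$ ensure that $k\ge k'$ and $t\ge k'$.

For the second variable, use the unperturbed construction with $(k',kt)$ in place of $(k,t)$. Denote its margin and increasing function by $\nu'$ and $\psi'$. Let $\bar\psi_\sigma$ and $\bar\psi'$ be $\psi$ and $\psi'$ centred under $\nu_\sigma$ and $\nu'$, and set
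$$p_\sigma(x_1,x_2)=\nu_\sigma(x_1)\nu'(x_2)\{1+\tfrac12\bar\psi_\sigma(x_1)\bar\psi'(x_2)\}.$$

The margins are $\nu_\sigma$ and $\nu'$, and $p_\sigma$ is at most $3/2$ times their product. Each variable has at least $2kt\ge2C_2n^{1/3}$ categories, so Assumption 5.1(i) holds for large $C_2$. The conditional laws given $x_1=z$ and $x_1=z'$ are at distance
$$\tfrac12|\psi(z)-\psi(z')|\sum_x\nu'(x)|\bar\psi'(x)|.$$
By (9) and balance, this is at least $a|F_1(z)-F_1(z')|$ for an absolute $a>0$. The same argument applies to the second variable, so Assumption 5.1(ii) holds.

By Property 1, smoothing maps $\nu_\sigma\bar\psi_\sigma$ to $\nu_\sigma\cdot l_{s_\sigma}\bar\psi_\sigma$, and similarly for the second variable. Step 3 and Property 4 now give
$$R_n^*(p_\sigma)\le C\{k^{-2}+(kt)^{-1}+(k')^{-2}+(kk'/n)^{1/2}\}\le C\varepsilon^{1/2}\rho\le\rho.$$
We still have $p_\sigma/p_0=1+O(1/t)$, and the separation (7) passes from the margins to the tables. Fano's inequality gives a maximum risk of at least $1/(Ct)$, which is now of order $\rho^{5/6}$. $\square$

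### 8.4 Proof of Proposition 6.1

(a) Let $M=\lceil cn^{-1/(r+4)}\rceil$ and $\lambda=1-1/M$. For each variable take
$$s(z)=\log(1/\lambda)\,\min\{\max(z,M),\,c-M+1\}.$$
Since $M=\sum_{i\ge0}\lambda^i$, each tied group contributes to $\Lambda_z$ exactly as a half-line of consecutive integers would. Thus $\Lambda_z=2M-1$ for every $z$, and $l_s$ is symmetric. Also $l_s(z,x)\le CM^{-1}e^{-|z-x|/M}$.

If $x$ is at distance $d$ from the nearer end, the terms on its two sides cancel up to the tied groups, and
$$\Big|\sum_zl_s(z,x)(z-x)\Big|\le CMe^{-d/(2M)}.$$
The average of this over $x$ is $O(M^2/c)$. By Taylor's theorem, smoothing one coordinate causes an $L_1$ bias of $O(M^2/c^2)$. Smoothing is an $L_1$ contraction, so the total bias is at most the sum over coordinates. Property 4 gives
$$R_n^*(p)\le C(M/c)^2+C\{(c/M)^r/n\}^{1/2}=O(n^{-2/(r+4)}).$$
Since $f$ is bounded above and below, the balanced case of Theorem 5.1 applies for large $n$ with $q=r$.

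(b) Suppose that the risk $R$ is $o(n^{-1/(r+2)})$ along a subsequence. Write $\lambda_j=\exp\{-1/(ch_j)\}$, with $h_j\in[0,\infty]$. If $h_j$ stayed away from zero, all entries of the $j$th kernel would exceed $1/(Cc)$, contradicting Lemma 8.3. Hence $h_j\to0$.

Along any further subsequence with $ch_j\to\infty$, the net mass that smoothing moves out of $\{z\le ch_j\}$ is
$$\sum_{z\le ch_j<x}\lambda_j^{x-z}\Big\{\frac{p_j(z)}{\Lambda_z}-\frac{p_j(x)}{\Lambda_x}\Big\}=h_j\{\gamma f_j(0)+o(1)\},$$
by dominated convergence. Here $f_j$ is the $j$th marginal density of $f/\int f$, and
$$\gamma=\int_0^1\!\!\int_1^\infty e^{u-y}\Big\{\frac1{2-e^{-u}}-\frac1{2-e^{-y}}\Big\}\,dy\,du>0.$$
This mass is at most $R$. It follows that $h_j=O(h)$ for every $j$, where $h=R+1/c$.

Apply Lemma 8.1 to a partition of $\mathcal D$ into cubes of side $\lceil Cch\rceil$, each paired with the union of itself and its neighbours. This yields (5) for the present $h$. That is impossible, since $h=o(n^{-1/(r+2)})$. $\square$

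### 8.5 Some Auxiliary Lemmas

Lemmas 8.1 and 8.3 hold, with the same proofs, for any product of stochastic matrices in place of $L_s$.

**Lemma 8.1.** *Let $E_k,A_k\subset\mathcal D$. Suppose that each cell lies in at most $\omega$ of the $A_k$, and that $L_s(z,A_k)\ge\kappa>0$ for $z\in E_k$. Then*
$$\sum_k\varphi_n(p(E_k))\le C\omega\kappa^{-1}\{R_n(s,p)+n^{-1/2}\}.$$

*Proof.* The Marcinkiewicz–Zygmund inequality states that $E|\sum\zeta_i|\ge8^{-1/2}E(\sum\zeta_i^2)^{1/2}$ for independent centred $\zeta_i$. Apply it to $\zeta_i=L_s(X_i,A_k)-pL_s(A_k)$. If $V_k$ counts the observations in $E_k$, the triangle inequality in $\mathbb R^n$ gives
$$8^{1/2}n\,E|\hat p_s(A_k)-pL_s(A_k)|\ge\kappa EV_k^{1/2}-n^{1/2}pL_s(A_k).$$
By Hölder's inequality,
$$EV_k^{1/2}\ge\frac{(EV_k)^{3/2}}{(EV_k^2)^{1/2}}\ge2^{-1/2}n\varphi_n(p(E_k)).$$
Now sum over $k$, using $\sum_kpL_s(A_k)\le\omega$ and $\sum_kE|\hat p_s(A_k)-pL_s(A_k)|\le2\omega R_n(s,p)$. $\square$

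**Lemma 8.2.** *Let $s$ be a scoring of $\mathcal D_j$. Take $(\mu,v)=(p_j,w)$ or, if $p_j$ is $b$-balanced, take $\mu$ uniform and $v=1$. There are disjoint sets $I_i$, and sets $N_i$ covering no category more than three times, such that $l_s(z,N_i)\ge1/C$ for $z\in I_i$ and*
$$\Phi_m(s,\mu,v)\le C\sum_i\varphi_m(p_j(I_i))\quad\text{for all }m>0.$$
*The constant is absolute in the first case and depends only on $b$ in the second.*

*Proof.* In the first case, let the $I_i$ be the bins of width $w$, and let $N_i=I_{i-1}\cup I_i\cup I_{i+1}$. A row starting in $I_i$ has mass at most $c_je^{-w}\le1/2$ outside $N_i$.

In the second case, let $\mu_i$ be the fraction of categories in the $i$th unit bin. Call $i$ *dominant* if $\mu_k\le\mu_ie^{|i-k|/2}$ for all $k$. Let $I_i=N_i$ run over the dominant bins. For $z$ in such a bin,
$$\Lambda_z\le c_j\sum_k\mu_ke^{1-|i-k|}\le Cc_j\mu_i,$$
so $l_s(z,I_i)\ge1/C$.

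Given any $k$, choose $i$ to maximize $\mu_ie^{-|i-k|/2}$. Then $\mu_k\le\mu_ie^{-|i-k|/2}$, and $i$ is dominant by the triangle inequality. Hence $\varphi_m(\mu_k)\le e^{-|i-k|/4}\varphi_m(\mu_i)$. Summing over $k$ and using $\mu_i\le b\,p_j(I_i)$ completes the proof. $\square$

**Lemma 8.3.** *Suppose that $p\le b\pi$ and that variable $j$ satisfies Assumption 5.1(ii). For every $s$ there is a function $G_j$ on $\mathcal D_j$ such that*
$$\sum_{z,x}p_j(z)\,l_{s_j}(z,x)\{F_j(z)-G_j(x)\}^2\le3b^2ra^{-2}R_n(s,p).$$

*Proof.* Let $g=p/\pi$, with $g=0$ where $\pi=0$, and let $\beta=\|pL_s-p\|_1$. Each margin has bias at most $\beta$, so $\|\pi L_s-\pi\|_1\le r\beta$.

Draw $Z$ from $\pi$, and then $Z'$ from $L_s(Z,\cdot)$. Expanding the square and using $\pi g=p$ gives
$$E\{g(Z)-g(Z')\}^2=2\sum_x(p-pL_s)g+\sum_x(\pi L_s-\pi)g^2\le3b^2r\beta.\tag{11}$$

The pairs $(Z_k,Z_k')$ are independent across $k$. Let $Z_j^*$ be a conditionally independent copy of $Z_j$ given $Z_j'$, independent of the other pairs. The left side of (11) is at least
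$$E\operatorname{Var}\{g(Z)\mid Z',Z_{-j}\}=\tfrac12E\{g(Z_j,Z_{-j})-g(Z_j^*,Z_{-j})\}^2.$$
For fixed $z$ and $z'$ of positive probability,
$$E|g(z,Z_{-j})-g(z',Z_{-j})|=\|p_{-j}(\cdot\mid z)-p_{-j}(\cdot\mid z')\|_1\ge a|F_j(z)-F_j(z')|.$$
By Jensen's inequality, the left side of (11) is therefore at least
$$\tfrac12a^2E\{F_j(Z_j)-F_j(Z_j^*)\}^2=a^2E\{F_j(Z_j)-G_j(Z_j')\}^2,$$
where $G_j(x)=E\{F_j(Z_j)\mid Z_j'=x\}$. Finally, $\beta\le R_n(s,p)$ by Property 4. $\square$
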